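# Hyperanalytic Denoising with a Propagated Component: Minimax Rates without Directional Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thresholding method is introduced for recovering an image with geometric singularities from Gaussian white noise of level $\sigma$. The observed image is supplemented by one complex image, obtained by propagating it for a short time under the wave equation. Each of the two images is thresholded using a magnitude computed from the part of the other that was retained at a coarser scale. Every filter may be taken radial. We consider a sufficiently smooth background with a singularity of non-vanishing strength and $L^2$ regularity $0<s<1$ along a closed $k$-dimensional $C^2$ submanifold of $\mathbb R^d$, whose reach is bounded below. For every $1\le k<d$ the risk is shown to have the minimax order $\sigma^{8s/(4s+k)}$, with no logarithmic factor. For filaments in three dimensions this is better, by a power of $\sigma$, than shrinkage in any orthonormal basis. Combined with a quadtree selection, the method attains the minimax order $\sigma^{4/3}$ for planar $C^2$ cartoon images, which may have vanishing contrast and corners, but not cusps.

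## I. Introduction

This paper asks how much of the geometry of an image can be recovered by thresholding a wavelet decomposition that has no directional resolution. Wavelet thresholding [1] has risk of order about $\sigma$ for a planar image with $C^2$ edges, whereas the minimax order is $\sigma^{4/3}$ [2]. The established remedy is to change the decomposition. Wedgelets [3], curvelets [4], bandlets [5] and shearlets [6] use elongated elements, with a number of orientations that grows at fine scales. Their optimality results hold up to logarithmic factors. A similar gap separates non-local means from its anisotropic version [7].

Olhede [8], building on Olhede and Walden [9], proposed instead to keep the simple decomposition and to compute a few additional images from the observed one. In her hyperanalytic denoising these are Riesz or partial Hilbert transforms, and the joint magnitude of the coefficients decides which are retained. In her experiments this performed comparably to ridgelet and curvelet methods. It is natural to ask whether a fixed number of additional images can close the gap in the rate itself. Recently Cuvelle-Magar and Mallat [10] gave numerical evidence that a scattering estimator with four orientations attains the minimax rate, and stated this as a conjecture.

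We show that two additional real images suffice, as many as in the Riesz method of [8], and that no orientation is needed. Two changes to the method are required.

The first concerns the additional images, which in [8] are meant to occupy the same positions as the original. Ours are the real and imaginary parts of $e^{\mathrm it|D|}Y$, where $Y$ is the observed image. This radial all-pass filter moves an edge to the parallel curves at distance $t$. The new image is therefore also sparse in wavelets, but in a different place.

The second change is that the two images are masked in succession. At scale $\delta$, retain a band of width $\delta$ about the edge, propagate, and retain a band of the same width about the parallel curves. The edge passes through both masks. A component of the noise travelling at angle $\theta$ to the normal falls short of the second band by about $t\theta^2/2$, so it passes only if $|\theta|\lesssim\sqrt{\delta/t}$. This is the angular resolution of a curvelet. The noise is reduced enough to locate both bands at a finer scale, and the construction can be iterated down to scales at which the individual wavelet coefficients of the edge lie far below the noise.

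The mechanism does not depend on the dimension of the singular set. Our main result, Theorem 1, gives the exact minimax order in every dimension and codimension, for singularities of non-vanishing strength along closed $C^2$ submanifolds. For edges the rate is classical, and what is new is that isotropic thresholding attains it. For filaments in $\mathbb R^3$ the method does better than shrinkage in any orthonormal basis.

Several ingredients have precedents. The connection between wave propagation and parabolic localisation is due to Seeger, Sogge and Stein [11] and Smith [12]. Candès and Demanet [13] used it to represent wave propagators by curvelets, and here it is used in the opposite direction. Masks in successive transform domains appear in fractional Fourier filtering [14]. Following edges from coarse to fine scales goes back to edge focusing [15] and zerotree coding [16].

Section II defines the image model and the additional component. Section III defines the estimator, describes its masks, and gives its risk. Section IV treats edges, cartoon images with corners, and filaments. The proofs are in the appendices.

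## II. Image Model

### A. Image Structure

We observe
$$Y=q+\sigma W,$$
where $W$ is Gaussian white noise on $\mathbb R^d$, $d\ge2$, and $\sigma$ is known. The loss is the squared $L^2$ error on $Q=[-\frac12,\frac12]^d$. The filter with transfer function $A(\xi)$ is denoted $A(D)$. Fix $1\le k\le d-1$ and $0<s<1$, and put
$$n=d-k,\qquad \gamma=s+n/2 .$$
Fix also $m$ with $m\ge 2sd/k$ and $m>s+(d-1)/2$, and constants $M,M_0,M_1,\ldots\ge1$.

**Definition 1 (Images with a Singular Set).** The class $\mathcal F(k,s)$ consists of the real images
$$q=q_\Gamma+g+g_{\rm out},\qquad q_\Gamma=\sum_{1\le\nu\le M}A_\nu(D)(c_\nu\mu_\Gamma),$$
with the following properties.

1. $\Gamma\subset B(0,M)$ is a non-empty compact $k$-dimensional $C^2$ submanifold without boundary, with surface measure $\mu_\Gamma$. Its reach is at least $1/M$, that is, every point at distance less than $1/M$ has a unique nearest point in $\Gamma$.
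2. Each $c_\nu$ is bounded by $M$ and $M$-Lipschitz, and $|\nabla^NA_\nu(\xi)|\le M_N(1+|\xi|)^{-\gamma-N}$ for all $N\ge0$.
3. The function $a(p,\xi)=\sum_\nu c_\nu(p)A_\nu(\xi)$ satisfies $|a(p,\xi)|\ge|\xi|^{-\gamma}/M$ whenever $\xi$ is normal to $\Gamma$ at $p$ and $|\xi|\ge M$.
4. $\|g\|_{H^m}\le M$. The function $g_{\rm out}$ vanishes on $5Q$ and satisfies $|g_{\rm out}(x)|\le M(1+|x|)$.

Condition 3 says that the strength of the singularity does not vanish. Neither $\Gamma$ nor the profile of the singularity is known. Section IV shows that step edges correspond to $k=d-1$ and $s=1/2$.

At $p\in\Gamma$ we use orthonormal coordinates $x=(x',x'')\in\mathbb R^k\times\mathbb R^n$ centred at $p$, with $x'$ tangential. We use the following standard consequences of condition 1 [17]. In a ball of fixed radius about $p$, $\Gamma$ is a graph $x''=\varphi(x')$ with $|\nabla\varphi(x')|\lesssim|x'|$. Also $\mu_\Gamma(B(x,r))\lesssim r^k$, and the nearest-point map is Lipschitz within half the reach.

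The symbol $\lesssim$ denotes an inequality up to a constant that is uniform over the class, the level of the decomposition and $\sigma$. An exponent $N$ may be taken arbitrarily large.

### B. The Propagated Component

Let $\Phi\in C_c^\infty(\mathbb R^d)$ be real, even and equal to one near the origin. Put $\delta_j=2^{-j}$ and $\Psi(\xi)=\Phi(\xi/2)-\Phi(\xi)$, and define the smooth and detail operators
$$P_j=\Phi(\delta_jD),\qquad \Delta_j=P_{j+1}-P_j=\Psi(\delta_jD).$$
One may take $\Phi$ radial. One may also take it to be a product, as in the cycle-spun separable Meyer transform. Fix an integer $h\ge2$ such that $\Delta_i\Delta_j=0$ for $|i-j|\ge h$, and put $b=2^h$. Details at least $h$ levels apart then have independent noise.

**Definition 2 (Propagated Component).** For $0<t\le1/10$ let $U=e^{\mathrm it|D|}$. The two components of $Y$ at level $j$ are
$$Y_j^0=\Delta_jY,\qquad Y_j^1=\Delta_jUY .$$
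The components $q_j^l$ of $q$, $l=0,1$, are defined in the same way.

Let $0\le\chi\le1$ be smooth, radial, compactly supported away from the origin, and equal to one on the support of $\Psi$. Put
$$G_j^1=U\chi(\delta_jD),\qquad G_j^0=U^{-1}\chi(\delta_jD),\qquad \bar l=1-l .$$
These are contractions of $L^2$ that convert one component into the other: $G_j^lY_j^{\bar l}=Y_j^l$.

Component $l$ of the image will be seen to concentrate where
$$\rho_l(x)=|\operatorname{dist}(x,\Gamma)-lt|$$
is of order $\delta_j$. Its amplitude there is of order
$$\alpha_j^l=\delta_j^{\,s-n/2}(\delta_j/t)^{l(n-1)/2}.$$

## III. Estimation

### A. Defining Estimates

Write $X\oplus w$ for the open $w$-neighbourhood of a set $X$. The method has levels $j_0\le j_1\le J$, thresholds $\lambda_j^l$, widths $w_j^l$ and a dilation constant $K$.

**Definition 3 (Magnitudes and Masks).** Start with $S_j^0=S_j^1=\mathbb R^d$ for $j_0\le j<j_0+h$. Recursively, for $l=0,1$, put
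$$\mathcal M_j^l=\Big|G_j^l\big(1_{S_j^{\bar l}}\,Y_j^{\bar l}\big)\Big|,\qquad X_j^l=\{x\in S_j^l:\ \mathcal M_j^l(x)>\lambda_j^l\},\qquad S_{j+h}^l=X_j^l\oplus K\delta_j .$$
With $T_j^l=S_j^l\oplus w_j^l$, the estimate is
$$\widehat q=P_{j_1}Y+\operatorname{Re}\sum_{j=j_1}^J1_{T_j^0}\,G_j^0\big(1_{T_j^1}Y_j^1\big).\tag{1}$$

Each level requires a fixed number of convolutions, thresholdings and dilations, whatever the dimension. If $\Phi$ is radial, the map $Y\mapsto\widehat q$ commutes with all rigid motions.

The levels $j-h,j-2h,\ldots$ that are at least $j_0$ will be called the *ancestors* of $j$, and the levels $j_0\le j<j_0+h$ are *initial*. The masks $S_j^l$ and $T_j^l$ depend only on the ancestors, so they are independent of the noise at level $j$. Since $X_j^l\subset S_j^l$,
$$S_j^l\subset X_i^l\oplus2K\delta_i\qquad\text{for every ancestor }i\text{ of }j.\tag{2}$$

Fix $s<\eta_1<1$ and $0<\eta_0<\min\{\eta_1,(1-\eta_1)k/(2n)\}$. With $u_j=2^{J-j}$ we take
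$$\delta_J^{\,s+k/4}\asymp\sigma,\qquad j_1=\Big\lceil\frac{kJ}{2d}\Big\rceil,\qquad w_j^l=\delta_ju_j^{\eta_l},\qquad \tau\alpha_j^l\le\lambda_j^l\le2\tau\alpha_j^l .\tag{3}$$
The remaining parameters $\tau,K,t,j_0$ will depend on the class but not on $\sigma$.

### B. Magnitude of Singular Features

Fix $p\in\Gamma$. The *flat model* at $p$ is $a(p,D)$ applied to the surface measure of the tangent plane at $p$. Denote its components by $q_j^{\flat,l}$. In the coordinates at $p$, put
$$\rho_l^\flat(x)=\big||x''|-lt\big|,\qquad \omega_l(x)=1+\frac{|x'|^2}{t\delta_j}+\frac{\rho^\flat_l(x)}{\delta_j}.$$
From now on $t$ is sufficiently small. The constants in the next two lemmas do not depend on $t$.

**Lemma 1 (Flat Singularity).** There are $\tau>0$ and $C_0,R_0\ge1$ such that the following hold whenever $t/\delta_j\ge R_0$.

(a) $|q_j^{\flat,l}|\lesssim\alpha_j^l(1+\rho_l^\flat/\delta_j)^{-N}$, and $|q_j^{\flat,l}|\le\tau\alpha_j^l/2$ where $\rho_l^\flat>C_0\delta_j$.

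(b) For each $z$ with $\rho_l^\flat(z)=0$ there is an $x$ with $x'=z'$, $|x-z|\le C_0\delta_j$ and $|q_j^{\flat,l}(x)|\ge3\tau\alpha_j^l$.

*Proof.* See Appendix A.

**Lemma 2 (Curved Singularity).** Let $N_0=2d+4$. There is an $\epsilon>0$ such that the following hold for $\delta_j\le t$.

(a) If $p\in\Gamma\cap3Q$, then $|q_j^l-q_j^{\flat,l}|\lesssim t^\epsilon\alpha_j^l\,\omega_l^{N_0}$ on $\mathbb R^d$.

(b) If $x\in3Q$ and $\operatorname{dist}(x,\Gamma)\ge3t$, then $|q_j^l(x)|\lesssim(t^\epsilon+\delta_j/t)\alpha_j^l$.

*Proof.* See Appendix A.

These pointwise statements are used to locate the masks. The energy lost by masking needs a separate bound. Since $\Gamma$ is only $C^2$, the bound for the propagated component is the weaker one.

**Lemma 3 (Energy Outside the Bands).** Fix $t$ and $0<\beta<1$. Then $\|\Delta_jq_\Gamma\|_2\lesssim\delta_j^s$, and for $\delta_j\le w\le4t$,
$$\|\Delta_jq_\Gamma\|_{L^2(\rho_0>w)}\lesssim\delta_j^s(\delta_j/w)^N,\qquad \|\Delta_jUq_\Gamma\|_{L^2(\rho_1>w)}\lesssim\delta_j^s(\delta_j/w)^\beta .$$
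Both functions are $O(\delta_j^N)$ where $\operatorname{dist}(x,\Gamma)>4t$.

*Proof.* See Appendix A.

### C. Distribution of the Masks

A universal threshold would make the masks correct everywhere at once, at the price of a logarithm. We only require them to be correct near a given point, in a region that shrinks with the scale. For a constant $H$, put
$$L_j=H\sqrt{t\delta_j},\qquad Z_j=\{x:\ |x'|\le L_j,\ |x''|\le4t+L_j\}.$$
Let $E_j(p)$ be the event that, for both values of $l$:

- every $x\in X_j^l\cap Z_j$ satisfies $\rho_l^\flat(x)\le C_0\delta_j$;
- every $z$ with $\rho_l^\flat(z)=0$ and $|z'|\le L_j$ lies within $C_0\delta_j$ of $X_j^l$.

**Lemma 4 (Tracking).** The constants $K,H,t,j_0$ can be chosen so that $P(E_j(p)^c)\lesssim u_j^{-N}$ for all $p\in\Gamma\cap3Q$ and $j_0\le j\le J$.

*Proof.* See Appendix B.

**Lemma 5 (Inclusion Probabilities).** With the constants chosen in the proof of Lemma 4, let $j_0+h\le j\le J$ and $x\in2Q$.

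(a) If $\operatorname{dist}(x,\Gamma)\le4t$ and $\rho_l(x)\le w_j^l$, then $P(x\notin T_j^l)\lesssim u_j^{-N}$.

(b) In all cases, $P(x\in T_j^l)\lesssim(1+\rho_l(x)/w_j^l)^{-N}$.

*Proof.* See Appendix B.

### D. Risk Calculations

**Theorem 1 (Risk of the Estimate).** Let $d\ge2$, $1\le k\le d-1$ and $0<s<1$. There are constants $\tau,K,t,j_0$ and $C,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the estimate (1) with the choices (3) satisfies
$$\sup_{q\in\mathcal F(k,s)}E\|\widehat q-q\|^2_{L^2(Q)}\le C\sigma^{8s/(4s+k)} .$$

*Proof.* See Appendix C.

To interpret the rate we compare it with lower bounds. A *shrinkage estimate* in an orthonormal basis $(e_i)$ of $L^2(Q)$ multiplies each $\langle Y,e_i\rangle$ by a factor in $[0,1]$, which may depend on all the data. The rule of [8], before cycle-spinning, has this form for any choice of additional images.

**Proposition 1 (Benchmarks).** Suppose that the constants defining $\mathcal F(k,s)$ are sufficiently large and that $\sigma$ is small.

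(a) Every estimate has maximum risk $\gtrsim\sigma^{8s/(4s+k)}$ over the class.

(b) If $k\le d/2$, every shrinkage estimate in a basis of bounded, compactly supported wavelets has maximum risk $\gtrsim\sigma^{4s/(2s+k)}$.

(c) If $k\le(d-1)/2$, the bound in (b) holds in every orthonormal basis.

*Proof.* See Appendix D.

Thus (1) is minimax up to a constant. Its parameters need not be known.

**Corollary 1 (Unknown Parameters).** There is one estimate, which selects among a number of versions of (1) that is polynomial in $\log(1/\sigma)$, whose maximum risk is $O(\sigma^{8s/(4s+k)})$ as $\sigma\to0$ on every class of Definition 1.

*Proof.* See Appendix C.

## IV. Examples

### A. Edges

Let $q=g_0+g_11_\Omega$, where $\Omega$ is a bounded domain whose boundary $\Gamma$ satisfies condition 1. Let $m$ be an integer, let $g_0\in H^m$ and $g_1\in C^m$, and suppose $|g_1|$ is bounded below on $\Gamma$. With $\mathcal B=(1-\nabla^2)^{-1}$ and outward normal $\mathbf n$,
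$$g_11_\Omega=\mathcal B\operatorname{div}(g_1\mathbf n\,\mu_\Gamma)-\mathcal B\operatorname{div}(1_\Omega\nabla g_1)+\mathcal B(g_11_\Omega).$$
Apply this identity repeatedly to the last two terms. Each step gains a derivative, so after $m$ steps the remainder lies in $H^m$. The terms involving $\mu_\Gamma$ have Lipschitz densities, and
$$a(p,\xi)=\frac{\mathrm i\,g_1(p)\,\xi\cdot\mathbf n(p)}{1+|\xi|^2}+O(|\xi|^{-2}).$$
Hence $q\in\mathcal F(d-1,\frac12)$, and the risk is $O(\sigma^{4/(d+1)})$. For $d=2,3$ one may take $m=2$.

### B. Corners and Vanishing Contrast

In the plane, applying the method locally removes the lower bound on the jump and admits corners. Let $\mathcal C(M)$ be the class of images $g_0+g_11_\Omega$ on $\mathbb R^2$ such that:

- $g_0$ and $g_1$ have $C^2$ norm at most $M$;
- $\partial\Omega$ is a union of at most $M$ curves of length at most $M$;
- there is a set $\mathcal V$ of at most $M$ corners such that, on each disc $B(x,r)$ with $r\le\min\{1,\operatorname{dist}(x,\mathcal V)\}/M$, the set $\Omega$ agrees with the rotated subgraph of a $C^2$ function whose first two derivatives are bounded by $M$.

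The last condition allows corners of non-zero angle and excludes cusps.

For a dyadic square $B\subset Q$ with centre $x_B$ and side $r\ge\sigma^2$, we form the following candidates on $B$. The first is $P_jY$ with $\delta_j=r$. The others are obtained by applying (1) to $Y(x_B+r\,\cdot)/c$ and undoing the rescaling. Here $c$ ranges over the powers of two in $[\sigma^2,\sigma^{-1}]$ for which the rescaled noise level is at most $\sigma_0$.

**Theorem 2 (Cartoon Images).** Split the data into two independent copies. Compute the candidates from the first, with (1) tuned to a class $\mathcal F(1,\frac12)$ whose constants are large enough in terms of $M$. Use the second to choose a dyadic partition of $Q$, with one candidate on each square, by least squares with penalty $C\sigma^2\log(1/\sigma)$ per square. For $C$ large enough, the resulting estimate $\widetilde q$ satisfies
$$\sup_{q\in\mathcal C(M)}E\|\widetilde q-q\|_{L^2(Q)}^2\lesssim\sigma^{4/3}\qquad(\sigma\to0).$$

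*Proof.* See Appendix C.

This is the minimax order [2]. The selection is the dyadic tree pruning of [18], and it involves no orientations.

### C. Filaments

Let $\Gamma$ be a closed curve in $\mathbb R^3$ satisfying condition 1, and let $c$ be a Lipschitz density on it that is bounded below by a positive constant. Convolve $c\mu_\Gamma$ with $|x|^{s-2}$, smoothly truncated at a fixed radius. The result behaves like $\operatorname{dist}(x,\Gamma)^{s-1}$ near $\Gamma$. It belongs to $\mathcal F(1,s)$, because the transfer function is a symbol asymptotic to a non-zero multiple of $|\xi|^{-s-1}$.

On the class $\mathcal F(1,\frac12)$ in $\mathbb R^3$, the maximum risk of (1) is of order $\sigma^{4/3}$. That of shrinkage in any orthonormal basis is at least of order $\sigma$.

## V. Conclusions

The proposal of [8], to improve a simple wavelet decomposition by a few additional images, can be carried as far as the minimax rate. For this the additional image is displaced from the original by wave propagation, and the two masks are applied in succession. One construction then treats edges, surfaces and filaments.

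The results are asymptotic and concern the continuous white noise model. The constants have not been optimised, and no claim is made about performance on images of practical size. We have not treated singular sets of regularity other than $C^2$, and the conjecture of [10], which concerns a different estimator, is not settled here.

## Appendix A: Deterministic Image Features

We write $\delta=\delta_j$, $R=t/\delta$ and $\alpha^l=\alpha_j^l$. Note that $\alpha^l\ge\delta^{s-1/2}$ when $R\ge1$.

### Kernel and Tangency Estimates

Let $F$ be a function on $\mathbb R^e$ whose Fourier transform lies in a bounded set of smooth functions supported in a fixed annulus. For $R\ge1$,
$$|e^{\mathrm iR|D|}F(z)|\lesssim R^{-(e-1)/2}\big(1+\big||z|-R\big|\big)^{-N}.\tag{4}$$
For unit vectors $\theta$ and bounded $r$ there is a constant $c_e\ne0$ with
$$e^{\mathrm iR|D|}F((R+r)\theta)=c_eR^{-(e-1)/2}\Big[\int_0^\infty e^{-\mathrm ir\lambda}\widehat F(-\lambda\theta)\lambda^{(e-1)/2}d\lambda+O(R^{-1})\Big].\tag{5}$$
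Indeed, unless $R/2\le|z|\le2R$ the phase has no stationary point. In that range, apply stationary phase on the sphere [19, Ch. VIII] and integrate by parts in the radial variable.

Put $v=v(x,y)=1+\big||x-y|-t\big|/\delta$ and $V_l=\delta^dR^{k/2+l(n-1)}$. The set $\{\omega_l\le\lambda\}$ has volume $\lesssim\lambda^dV_l$. Writing $G_j^l(\cdot)$ for the kernel of $G_j^l$, we obtain
$$|G_j^l(x-y)|+\delta|\nabla G_j^l(x-y)|\lesssim\frac{v^{-N}}{\sqrt{V_0V_1}},\qquad \int\omega_l^{-d-1}\lesssim V_l,\qquad \alpha^l\sqrt{V_l}=t^{k/4}\delta^{s+k/4}.\tag{6}$$
In particular $\alpha^{\bar l}V_{\bar l}/\sqrt{V_0V_1}=\alpha^l$. Similarly, the kernel of $\Delta_jU^lA_\nu(D)$ at $z$, and $\delta$ times its gradient, are bounded by a constant times
$$\delta^{\gamma-d}R^{-l(d-1)/2}\big(1+\big||z|-lt\big|/\delta\big)^{-N}.\tag{7}$$

Call $y$ *$(l,B)$-confined* if either $|y''|>4t$ or $\rho_l^\flat(y)\le B\delta+|y'|^2/(8t)$. We claim that, for every $x$ and every $(\bar l,B)$-confined $y$,
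$$\omega_{\bar l}(y)\lesssim\big(B+\omega_l(x)+v(x,y)\big)^2.\tag{8}$$

To see this, measure lengths in units of $\delta$ and put $\Lambda=B+\omega_l(x)+v$. Suppose first that $|y''|>4R$. Since $|y''|\le|x''|+|x-y|\le2R+\Lambda$, we have $2R\le\Lambda$. Then $|y|\lesssim\Lambda$, and (8) follows.

In the other case $|x''-y''|\ge R-\Lambda-|y'|^2/(8R)$. Also $|x'-y'|^2\ge|y'|^2/2-R\Lambda$. Hence
$$2Rv+v^2\ge|x-y|^2-R^2\ge|y'|^2/4-3R\Lambda .$$
This gives $|y'|^2/R\lesssim\Lambda^2$, and confinement gives the same bound for $\rho^\flat_{\bar l}(y)$.

### Proof of Lemma 1

We have
$$q_j^{\flat,l}(x)=\delta^{s-n/2}\,(e^{\mathrm ilR|D|}F)(x''/\delta),\qquad \widehat F(\eta)=\delta^{-\gamma}\,\Psi(0,\eta)\,a\big(p,(0,\eta)/\delta\big),\quad\eta\in\mathbb R^n .$$
Condition 2 and (4) give the decay in (a).

For small $\delta$, condition 3 gives $|\widehat F(\eta)|\gtrsim|\Psi(0,\eta)|$. The dyadic dilates of $\Psi$ sum to one away from the origin, so the $L^2$ norm of $\Psi$ on every ray is bounded below. Thus $F$, and the integral in (5) as a function of $r$, have $L^2$ norms bounded below and uniformly rapid decay. Each therefore exceeds a fixed positive constant in modulus at some point of a fixed bounded set. This gives (b) for suitable $\tau$ and $R_0$. Increasing $C_0$ gives the rest of (a). ∎

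### Proof of Lemma 2

Split both $\Gamma$ and its tangent plane into the part over $|z'|\le c$ in the local graph, and the remainder. Here $c$ is a small constant that does not depend on $t$.

On the first part, the densities of the two measures with respect to $dz'$ differ by $O(|z'|)$, and corresponding points are $O(|z'|^2)$ apart. Moreover
$$|z'|+|z'|^2/\delta\lesssim t\,\omega_0(z',0).$$
We apply the mean value theorem and (7), evaluating at a point $y$.

Let $l=1$. For small $t$, every point $z$ between $(z',0)$ and $(z',\varphi(z'))$ is $(0,0)$-confined. By (8), $\omega_0(z',0)\lesssim(\omega_1(y)v(y,z))^2$. The difference is therefore at most a constant times
$$t\,\delta^{\gamma-d}R^{-(d-1)/2}\,\omega_1(y)^{N_0}\int\omega_0(z',0)^{1-N_0/2}dz'\lesssim t\,\alpha^1\omega_1(y)^{N_0}.$$
For $l=0$, use $\omega_0(z',0)\lesssim\omega_0(y)(1+|y'-z'|/\delta)^2$, which gives the bound $t\alpha^0\omega_0(y)$.

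On the remainder $|z|\ge c$. Observe that $\omega_l(y)\gtrsim|y|/\delta$ when $|y|\ge2t$. Considering separately $|y|\le|z|/2$ and $|y|>|z|/2$, we find
$$|z|/\delta\lesssim\omega_l(y)\big(1+\big||y-z|-lt\big|/\delta\big).$$
By (7) the remainder contributes $O(\delta^{\gamma-d+N_0}\omega_l^{N_0})=O(\delta\alpha^l\omega_l^{N_0})$.

For the background, the Cauchy–Schwarz inequality in frequency gives
$$|\Delta_jU^lg|\lesssim\delta^{m-d/2}\le\delta^{m-s-(d-1)/2}\alpha^l .$$
Finally $\Delta_jU^lg_{\rm out}$ is $O(\delta^N)$ on $4Q$. Outside $4Q$ the distance $|y|$ from $p$ is at least $1/2$, and this function is $O(\delta^{-d}|y|)=O(\delta\,\omega_l^{d+1})$. As $\delta\le t$, part (a) follows.

For (b), integrating (7) over $\Gamma$ gives $O(\delta^{s-n/2}R^{k-N})=O(\alpha^l/R)$. The other two terms have just been bounded. ∎

### Proof of Lemma 3

By (7),
$$|\Delta_jq_\Gamma(x)|\lesssim\delta^{\gamma-d}\int_\Gamma(1+|x-z|/\delta)^{-N}d\mu_\Gamma(z)\lesssim\delta^{s-n/2}(1+\rho_0(x)/\delta)^{k-N}.\tag{9}$$
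The set $\{\rho_0\le r\}$ has volume $\lesssim r^n+r^d$, so the assertions about $\Delta_jq_\Gamma$ follow. The last assertion of the lemma also follows from (7).

For the remaining bound we may suppose $\delta$ small. Put $\kappa=(w/\delta)^\beta$ and $\ell=\sqrt{\delta/\kappa}$. Since $1\le\kappa\le1/\delta$, we have $\delta\le\ell\le\min\{\sqrt\delta,1/\kappa\}$.

*Replacement by flat pieces.* Take a maximal $\ell$-separated set $\{p_i\}$ in $\Gamma$. Take smooth functions $\zeta_i$, supported in $B(p_i,2\ell)$ and summing to one on $\Gamma$, with $|\nabla^N\zeta_i|\lesssim\ell^{-N}$. Replace each $\zeta_ic_\nu\mu_\Gamma$ by $\zeta_ic_\nu(p_i)$ times the surface measure of the tangent plane at $p_i$.

Densities change by $O(\ell)$ and points move by $O(\ell^2)=O(\delta/\kappa)$. So $\Delta_jq_\Gamma$ changes by at most $C/\kappa$ times the majorant in (9), and hence by $O(\delta^s/\kappa)$ in $L^2$. As $U$ is unitary, it remains to bound the sum of the propagated flat pieces, which we denote by $F_i$.

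*One piece.* In the coordinates at $p_i$, $\widehat F_i=e^{\mathrm it|\xi|}B(\xi)$, where $B$ is supported in $|\xi|\asymp1/\delta$ and
$$|\nabla_{\xi'}^{N_1}\nabla_{\xi''}^{N_2}B|\lesssim\delta^\gamma\ell^k\,\ell^{N_1}\delta^{N_2}(1+\ell|\xi'|)^{-N}\qquad\text{for all }N_1,N_2,N.\tag{10}$$
These bounds imply $\|B\|_2^2\lesssim\delta^{2s}\ell^k$.

Multiplication of $F_i$ by $y$ acts on $B$ as $\mathrm i\nabla_\xi-t\xi/|\xi|$. A coordinate of $y'$ therefore preserves (10) up to a factor $\ell+\delta/\ell\lesssim\sqrt{\kappa\delta}$. Multiplication by $|y''|^2-t^2$ acts as
$$-\nabla_{\xi''}^2-\mathrm it\Big(\nabla_{\xi''}\cdot\frac{\xi''}{|\xi|}+\frac{\xi''}{|\xi|}\cdot\nabla_{\xi''}\Big)-t^2\frac{|\xi'|^2}{|\xi|^2},$$
which preserves (10) up to a factor $\delta+\delta^2/\ell^2\lesssim\kappa\delta$. Iterating and using Plancherel's theorem,
$$\|\Lambda_i^NF_i\|_2^2\lesssim\delta^{2s}\ell^k,\qquad \Lambda_i(y)=1+\frac{|y'|^2+\rho_1^\flat(y)}{\kappa\delta}.\tag{11}$$

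*Summation.* We first check that $\rho_1(y)\lesssim|y'|^2+\rho_1^\flat(y)$. Unless $|y'|$ is small and $|y''|\le2t$, this follows from $\rho_1\le|y'|+\rho_1^\flat$. In the remaining case, the point $(y',\varphi(y'))$ shows that $\operatorname{dist}(y,\Gamma)\le|y''|+C|y'|^2$. The point $z$ of $\Gamma$ nearest to $y$ lies in the local graph, so $|z''|\lesssim|y'|^2+|y'-z'|^2$. For small $t$ this gives
$$|y-z|^2\ge|y'-z'|^2+|y''|^2-2|y''||z''|\ge|y''|^2-C|y''||y'|^2 .$$
Hence $\operatorname{dist}(y,\Gamma)\ge|y''|-C|y'|^2$, as required.

It follows that $\Lambda_i\gtrsim(w/\delta)^{1-\beta}$ on $\{\rho_1>w\}$, for every $i$.

Next, for each $y$ at most $C(\lambda\kappa^2)^{k/2}$ indices satisfy $\Lambda_i(y)\le\lambda$. If $\lambda\kappa\delta>1$, this holds because there are $O(\ell^{-k})$ indices in all. Otherwise $y$ is within $C\sqrt{\lambda\kappa\delta}$ of a point $p_i+t\theta$, with $\theta$ a unit normal at $p_i$. The nearest-point map is Lipschitz, so all such $p_i$ lie in one ball of radius $C\sqrt{\lambda\kappa\delta}$, which gives the count.

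For $N$ large, we conclude that $\sum_i\Lambda_i^{-2N}\lesssim\kappa^{-2}$ on $\{\rho_1>w\}$. By the Cauchy–Schwarz inequality and (11),
$$\int_{\rho_1>w}\Big|\sum_iF_i\Big|^2\lesssim\kappa^{-2}\sum_i\|\Lambda_i^NF_i\|_2^2\lesssim\kappa^{-2}\delta^{2s}.\qquad∎$$

## Appendix B: Statistics of the Masks

### Proof of Lemma 4

The constants are chosen in the following order, each sufficiently large or small in terms of its predecessors.

1. Take $\tau$ and $C_0$ from Lemma 1.
2. Take $K\ge2C_0$ large.
3. Take $R_0\ge6bK$ large, and at least the value in Lemma 1.
4. Take $H$ large, with $H\ge4K$, $H^2\ge96bK$ and $H^2\ge144bR_0$.
5. Take $t$ small, and define $j_0$ by $R_0\le t/\delta_{j_0}<2R_0$.

In choosing $R_0$ and $t$ we also ensure that the bound in Lemma 2(b) is at most $\tau\alpha_j^l/2$ for $j\ge j_0$. We write $\lesssim_H$ when a constant may depend on $K,R_0,H$, but not on $t$.

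*Initial levels.* Here $\mathcal M_j^l=|Y_j^l|$, and $\omega_l\lesssim_H1$ on $Z_j$. By Lemma 2(a), $|q_j^l-q_j^{\flat,l}|\le\tau\alpha_j^l/8$ on $Z_j$ for small $t$. The noise is $\sigma$ times a fixed smooth stationary Gaussian field. Its supremum on $Z_j$ exceeds $\tau\alpha_j^l/8$ with probability at most $Ce^{-c/\sigma^2}$. Outside this event, Lemma 1 gives $E_j(p)$.

Now let $j\ge j_0+h$ and $\delta=\delta_j$. Condition on the data at the ancestors of $j$, and suppose that $E_i(p)$ holds for each ancestor $i$.

*Shape of the masks.* We claim that, for both values of $l$,
$$\{|x'|\le2L_j,\ \rho_l^\flat\le K\delta\}\subset S_j^l,\qquad S_j^l\cap Z_j\subset\mathcal K^l:=\{|x'|\le L_j,\ \rho_l^\flat\le3bK\delta\},\tag{12}$$
and that every point of $S_j^l$ is $(l,3bK)$-confined.

The first inclusion follows from $E_{j-h}(p)$, since $L_{j-h}\ge2L_j$ and $K+bC_0<bK$. For the rest, note that $2K\delta_i\le L_i/2$. So (2) and $E_i(p)$ show, for each ancestor $i$, that
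$$y\in S_j^l,\quad|y'|\le L_i/2,\quad|y''|\le4t+L_i/2\quad\Longrightarrow\quad\rho_l^\flat(y)\le3K\delta_i .\tag{13}$$
Taking $i=j-h$ gives the second inclusion.

To prove confinement, let $y\in S_j^l$ with $|y''|\le4t$. The initial ancestor $i$ has $L_i\ge12t$. If $|y'|>L_i/2$ for this $i$, then $\rho_l^\flat(y)\le4t\le|y'|^2/(8t)$. Otherwise take the largest ancestor $i$ with $|y'|\le L_i/2$. If $i=j-h$, use (13) directly. If not, then $|y'|>L_{i+h}/2$, and (13) gives
$$\rho_l^\flat(y)\le\frac{12bK|y'|^2}{H^2t}\le\frac{|y'|^2}{8t}.$$
This proves the claim.

*The magnitude on $\mathcal K^l$.* Write $S=S_j^{\bar l}$ and $G=G_j^l$. Then
$$G(1_SY_j^{\bar l})-q_j^{\flat,l}=-G\big(1_{S^c}\,q_j^{\flat,\bar l}\big)+G\big(1_S(q_j^{\bar l}-q_j^{\flat,\bar l})\big)+\sigma G\big(1_S\,\Delta_jU^{\bar l}W\big).\tag{14}$$
Suppose each term on the right has modulus at most $\tau\alpha^l/8$ on $\mathcal K^l$, for both $l$. By (12) and Lemma 1(a), no point of $S_j^l\cap Z_j$ with $\rho_l^\flat>C_0\delta$ then exceeds the threshold. The points supplied by Lemma 1(b) lie in $S_j^l\cap\mathcal K^l$ and do exceed it. Hence $E_j(p)$ holds. We bound the three terms at $x\in\mathcal K^l$.

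*First term.* The flat model is invariant under tangential translations. For this term only, we therefore centre the weights $\omega$ at $(x',0)$, so that $\omega_l(x)\lesssim K$. Put $r(y)=1+\rho^\flat_{\bar l}(y)/\delta$. Every $y$ is $(\bar l,r(y))$-confined, so (8) gives $\omega_{\bar l}(y)\lesssim(Krv)^2$. By (6) and Lemma 1(a),
$$|G(x-y)\,q_j^{\flat,\bar l}(y)|\lesssim\frac{\alpha^{\bar l}}{\sqrt{V_0V_1}}\,K^{N_0}\,\omega_{\bar l}(y)^{-d-2}\,r(y)^{-N_0-1}.$$
If $y\notin S$, then by (12) either $r(y)>K$ or $\omega_{\bar l}(y)\ge H^2$. Integrating, the first term is
$$\lesssim\alpha^l\big(K^{-1}+K^{N_0}H^{-2}\big).$$
This is small enough when first $K$ and then $H$ are large.

*Second term.* On $\mathcal K^l$ we have $\omega_l\lesssim_H1$. Since $S$ is confined, (8) gives
$$\omega_{\bar l}(y)\lesssim_Hv(x,y)^2\qquad(x\in\mathcal K^l,\ y\in S).\tag{15}$$
By (6) and Lemma 2(a), the second term is $\lesssim_Ht^\epsilon\alpha^l$. This is small enough when $t$ is small.

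*Third term.* Parametrise $\mathcal K^0$ by $x=(\sqrt{t\delta}\,z',\delta z'')$. Parametrise $\mathcal K^1$ by $x=(\sqrt{t\delta}\,z',(t+\delta r)\theta)$, with $\theta$ a unit vector in $\mathbb R^n$. The parameters range over compact sets that do not depend on $j$.

For $y\in S$, the derivatives of $|x-y|/\delta$ in these parameters are $\lesssim_Hv^2$. Those in $z''$ and $r$ are at most one. If $|x-y|\ge t/2$, the derivative in $z'$ is $\lesssim|x'-y'|/\sqrt{t\delta}$, and that in $\theta$ is $\lesssim|y''|/\delta$. Both are $\lesssim_H\omega_{\bar l}(y)$, and (15) applies. If $|x-y|<t/2$, all the derivatives are $\lesssim R\lesssim v$.

The kernel $G$ is radial. So (6) and (15) show that the map from the parameters to $G(x-\cdot)1_S\in L^2$ is bounded and Lipschitz, with constants $\lesssim_HV_l^{-1/2}$. The noise at level $j$ is independent of the conditioning, and $\Delta_jU^{\bar l}$ is bounded on $L^2$. Apply Dudley's entropy bound and the Borell–TIS inequality [20] to the real and imaginary parts of the third term. It exceeds $\tau\alpha^l/8$ somewhere on $\mathcal K^l$ with conditional probability at most
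$$C\exp\big(-c(\alpha^l)^2V_l/\sigma^2\big)\le C\exp\big(-c'u_j^{2s+k/2}\big),$$
by (6) and (3).

Summing these probabilities over $j$ and its ancestors proves the lemma. ∎

### Proof of Lemma 5

If $\operatorname{dist}(x,\Gamma)\le4t$, let $p$ be the nearest point of $\Gamma$. Then $p\in3Q$, $x'=0$ and $\rho_l^\flat(x)=\rho_l(x)$.

(a) There is a point $z$ with $z'=0$, $\rho_l^\flat(z)=0$ and $|x-z|=\rho_l(x)$. On $E_{j-h}(p)$ it lies in the open set $S_j^l$, and then $x\in T_j^l$. Apply Lemma 4.

(b) Write $\rho=\rho_l(x)$, which is bounded, and $w=w_j^l$. We may suppose that $\rho/w$ exceeds a large constant. Let $i$ be the smallest ancestor with $10K\delta_i\le\rho$. Then $\delta_i\asymp\rho$, and so $w\le K\delta_i$. By (2), if $x\in T_j^l$ then some point of $X_i^l$ is within $3K\delta_i$ of $x$.

Suppose $\operatorname{dist}(x,\Gamma)\le4t$. That point lies in $Z_i$ and has $\rho_l^\flat\ge7K\delta_i$, so $E_i(p)$ fails. This has probability
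$$\lesssim u_i^{-N}\le(\delta_j/\delta_i)^N\lesssim(w/\rho)^N .$$

Suppose instead $\operatorname{dist}(x,\Gamma)>4t$, and apply (2) with the initial ancestor $i$. Some point within $3K\delta_i\le t$ of $x$ then has $|Y_i^l|>\tau\alpha_i^l$. By Lemma 2(b) the noise there exceeds $\tau\alpha_i^l/2$. This has probability at most $Ce^{-c/\sigma^2}\lesssim\delta_J^N\lesssim(w/\rho)^N$. ∎

## Appendix C: Risk Calculations

### Proof of Theorem 1

Write $|\!|\!|F|\!|\!|=(E\|F\|^2_{L^2(Q)})^{1/2}$. Since $\delta_J^{2s}\asymp\sigma^{8s/(4s+k)}$, we must show that $|\!|\!|\widehat q-q|\!|\!|\lesssim\delta_J^s$. For small $\sigma$ we have $j_1\ge j_0+h$. The components of $g+g_{\rm out}$ at level $j$ have norm $O(\delta_j^m)$ in $L^2(2Q)$.

The noise in $P_{j_1}Y$ contributes $O(\sigma\delta_{j_1}^{-d/2})=O(\delta_J^s)$. By Lemma 3, the omitted levels $j>J$ also contribute $O(\delta_J^s)$.

Fix $j_1\le j\le J$, and drop the index $j$ from $\delta,u,w^l,T^l,G^0$. Before the real part is taken, the error at this level is $\mathcal E_1+\mathcal E_2$, where
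$$\mathcal E_1=-1_{(T^0)^c}\,q_j^0-1_{T^0}G^0\big(1_{(T^1)^c}\,q_j^1\big),\qquad \mathcal E_2=\sigma1_{T^0}G^0\big(1_{T^1}\Delta_jUW\big).$$

*Lost signal.* The operator $G^0$ is a contraction, and by (6) its kernel is negligible between $Q$ and the complement of $2Q$. Hence
$$|\!|\!|\mathcal E_1|\!|\!|^2\lesssim\delta^N+\sum_{l=0}^1\int_{2Q}P(x\notin T^l)\,|q_j^l(x)|^2dx .$$
Use Lemma 5(a) where it applies, and Lemma 3 on the rest of $2Q$. Choosing $\beta$ with $s/\eta_1<\beta<1$, we obtain
$$|\!|\!|\mathcal E_1|\!|\!|\lesssim\delta^su^{-\beta\eta_1}+\delta^m=\delta_J^s\,u^{s-\beta\eta_1}+\delta^m .\tag{16}$$

*Retained noise.* The masks are independent of the noise at level $j$. By (6) and Lemma 5(b),
$$|\!|\!|\mathcal E_2|\!|\!|^2\lesssim\sigma^2\delta^N+\sigma^2\delta^{-d-1}\int_Q\int_{2Q}\Big[\Big(1+\frac{\rho_0(x)}{w^0}\Big)\Big(1+\frac{\rho_1(y)}{w^1}\Big)v(x,y)\Big]^{-N}dy\,dx.\tag{17}$$
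Here the probability of the intersection of two events has been bounded by the geometric mean of their probabilities.

For $0<r\le r_0\le r_1$ we claim that
$$\Big|\Big\{(x,y)\in Q\times2Q:\ \rho_0(x)\le r_0,\ \rho_1(y)\le r_1,\ \big||x-y|-t\big|\le r\Big\}\Big|\lesssim r_0^n\;r\;r_1^{k/2}.\tag{18}$$
The set of admissible $x$ has volume $O(r_0^n)$. Fix one, with nearest point $p\in\Gamma$, and let $\theta$ be the direction of $y-x$. Then $\operatorname{dist}(p+t\theta,\Gamma)\ge t-3r_1$. On the other hand, the point $(t\theta',\varphi(t\theta'))$ of $\Gamma$ shows that, for small $t$,
$$\operatorname{dist}(p+t\theta,\Gamma)\le t|\theta''|+Ct^2|\theta'|^2\le t-t|\theta'|^2/4 .$$
So $|\theta'|^2\le12r_1/t$, and these directions have measure $O(r_1^{k/2})$. Integration in polar coordinates gives (18).

Apply (18) to (17) with $(r,r_0,r_1)=2^i(\delta,w^0,w^1)$, and sum over $i\ge0$. This yields
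$$|\!|\!|\mathcal E_2|\!|\!|^2\lesssim\sigma^2\delta^{-d}(w^0)^n(w^1)^{k/2}\asymp\delta_J^{2s}\,u^{n\eta_0-(1-\eta_1)k/2}.\tag{19}$$

The exponents of $u=2^{J-j}$ in (16) and (19) are negative. Also $\sum_{j\ge j_1}\delta_j^m\lesssim\delta_J^{mk/(2d)}\le\delta_J^s$. Summing over the levels by the triangle inequality completes the proof. ∎

### Selection among Estimates

Adding $\sigma W'$ to $Y$ and subtracting it, for an independent white noise $W'$, gives independent copies $Y^{(1)},Y^{(2)}$ with noise level $\bar\sigma=\sqrt2\sigma$. Let $f_\nu\in L^2(Q)$ be finitely many estimates computed from $Y^{(1)}$, with weights satisfying $\sum_\nu e^{-x_\nu}\le1$. Let $\hat\nu$ minimise
$$\|f_\nu\|^2-2\langle Y^{(2)},f_\nu\rangle+16\bar\sigma^2x_\nu .$$
We use the standard bound (compare [21])
$$E\|f_{\hat\nu}-q\|^2\lesssim\min_\nu\big\{E\|f_\nu-q\|^2+\sigma^2(1+x_\nu)\big\}.\tag{20}$$

To verify it, fix $\nu$ and condition on $Y^{(1)}$. Let $Z_\mu$ be the standardised noise of $Y^{(2)}$ in the direction $f_\mu-f_\nu$. Minimality of $\hat\nu$ and the inequality $2xy\le x^2/4+4y^2$ give
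$$\tfrac12\|f_{\hat\nu}-q\|^2\le\tfrac32\|f_\nu-q\|^2+16\bar\sigma^2x_\nu+4\bar\sigma^2\max_\mu(Z_\mu^2-4x_\mu).$$
The expectation of the maximum is at most $4\sum_\mu Ee^{Z_\mu^2/4-x_\mu}\le4\sqrt2$.

### Proof of Corollary 1

The constants $\tau,K,t,\eta_0,\eta_1$ may be chosen rational. Replacing $s$ in $\lambda_j^l=\tau\alpha_j^l$ by a rational number in $[s-1/J,s]$ preserves (3). An estimate covered by Theorem 1 is thus specified by a fixed number of integers, all at most $\log^2(1/\sigma)$ once $\sigma$ is small. Select among all such specifications with equal weights. By (20), the additional risk is $O(\sigma^2\log\log(1/\sigma))$. ∎

### Proof of Theorem 2

Weights $C\log(1/\sigma)$ per square satisfy the summability condition of (20). So it suffices to find, for each $q\in\mathcal C(M)$, a partition into $O(\sigma^{-1/2})$ squares and candidates whose total risk is $O(\sigma^{4/3})$.

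For a square $B$ of side $r$, put $c_B=r+|g_1(x_B)|$. Then, for all $x$,
$$|q(x)-g_0(x_B)|\lesssim c_B(1+|x-x_B|/r).\tag{21}$$
Call $B$ *faint* if $rc_B\le\bar\sigma/\sigma_0$. Call it *regular* if $r\le1/(5M)$ and one of the following holds:

- the disc $B(x_B,5r)$ does not meet $\partial\Omega$;
- $\operatorname{dist}(x_B,\mathcal V)\ge5Mr$ and $|g_1(x_B)|\ge20Mr$.

Subdivide $Q$ until every square is faint or regular. The parent of a final square is neither, and the values of $c_B$ for a square and its parent are comparable. Thus $rc_B\gtrsim\sigma$ for every final square.

Among the non-regular squares of side $r$, $O(1)$ are large or close to a corner. The others are close to $\partial\Omega$, so they number $O(1/r)$, and they have $c_B\lesssim r$. Summing over dyadic $r$, the final squares satisfy
$$\sum_B(rc_B)^{2/3}\lesssim\sum_r\big(r^{2/3}+r^{-1}r^{4/3}\big)\lesssim1.\tag{22}$$
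Children of squares of the first kind have $r\gtrsim\sigma$, and children of those of the second kind have $r^2\gtrsim\sigma$. So there are $O(\sigma^{-1/2})$ final squares.

On a faint square use the candidate $P_jY^{(1)}$. By (21) its risk is
$$\lesssim r^2c_B^2+\sigma^2\lesssim(rc_B)^{2/3}\sigma^{4/3}.$$

On any other final square, take a power of two $c\in[c_B,2c_B]$ and consider the image
$$\big(q(x_B+r\,\cdot)-g_0(x_B)\big)/c .$$
Its two smooth parts have bounded $C^2$ norms on $B(0,5)\supset5Q$. In that disc it has either no edge, or a single graph edge of bounded slope and curvature whose jump is bounded below. Close this graph outside the disc, or in the first case place an edge entirely outside the disc. We see that the image agrees on $5Q$ with one of the form in Section IV-A, with constants depending only on $M$. By (21), the difference is an admissible $g_{\rm out}$.

The rescaled noise level is $\bar\sigma/(rc)\le\sigma_0$, and the estimate (1) commutes with the addition of constants. Theorem 1 therefore bounds the risk on $B$ by
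$$Cr^2c^2\big(\sigma/(rc)\big)^{4/3}\lesssim(rc_B)^{2/3}\sigma^{4/3}.$$
Summing with (22) completes the proof. ∎

## Appendix D: Lower Bounds

Let $\zeta_0\ge0$ be smooth and radial, with integral one and support in $B(0,1/20)$. Put $\zeta=\zeta_0*\zeta_0$, so that $\widehat\zeta\ge0$, and
$$A(\xi)=\sum_{j\ge0}2^{-j\gamma}\,\widehat\zeta(2^{-j}\xi).$$
Then $A\asymp(1+|\xi|)^{-\gamma}$, $A$ satisfies the bounds in condition 2, and its kernel is supported in $B(0,1/10)$. Fix a smooth closed $k$-dimensional submanifold $\Gamma_0\subset B(0,1/4)$ that contains a flat disc about the origin in $\mathbb R^k\times\{0\}$. All the images below are supported in $Q$.

### Proof of Proposition 1(a)

Place $I\asymp\delta^{-k/2}$ smooth bumps $\psi((x'-x_i')/\sqrt\delta)$ with disjoint supports well inside the disc. For $\varepsilon\in\{\pm1\}^I$, let $\psi_\varepsilon$ be their sum with signs $\varepsilon$. Move the disc to the graph $x_d=\delta\psi_\varepsilon(x')$, and let $\mu_\varepsilon$ be the image of $\mu_{\Gamma_0}$. These graphs have small slope and bounded curvature, so $q_\varepsilon=A(D)\mu_\varepsilon$ belongs to the class.

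As in (9), we have $\|\Delta_j(q_\varepsilon-q_{\varepsilon'})\|_2\lesssim\delta_j^s\min\{1,\delta/\delta_j\}$, and $\|P_0(q_\varepsilon-q_{\varepsilon'})\|_2\lesssim\delta$. Since $0<s<1$, this gives $\|q_\varepsilon-q_{\varepsilon'}\|_2\lesssim\delta^s$.

For the reverse bound, let $\phi(x)$ be $\psi_\varepsilon(x')x_d/\delta$ multiplied by a smooth cut-off in $x''/\delta$ that equals one on all the graphs. Then $\|\phi\|_{H^\gamma}\lesssim\delta^{n/2-\gamma}=\delta^{-s}$. If $\varepsilon$ and $\varepsilon'$ differ in at least $I/8$ places,
$$\langle\mu_\varepsilon-\mu_{\varepsilon'},\phi\rangle=\int(\psi_\varepsilon-\psi_{\varepsilon'})\psi_\varepsilon\,dx'\gtrsim1 .$$
Hence $\|q_\varepsilon-q_{\varepsilon'}\|_2\gtrsim\|\mu_\varepsilon-\mu_{\varepsilon'}\|_{H^{-\gamma}}\gtrsim\delta^s$.

The Varshamov–Gilbert bound supplies $2^{I/8}$ sign vectors that are pairwise separated in this way. Their Kullback–Leibler divergences are $O(\delta^{2s}/\sigma^2)$. Take $\delta^{2s+k/2}$ to be a small multiple of $\sigma^2$. Fano's inequality [22, Ch. 2] then gives maximum risk $\gtrsim\delta^{2s}\asymp\sigma^{8s/(4s+k)}$. ∎

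### Proof of Proposition 1(b) and (c)

Put $\mathcal N(q)^2=\sum_i\min\{\langle q,e_i\rangle^2,\sigma^2\}$. With a fixed positive probability, the noise in a coefficient exceeds $\sigma$ in modulus and has the opposite sign to the coefficient. On that event any factor in $[0,1]$ leaves an error of at least $\min\{|\langle q,e_i\rangle|,\sigma\}$. So every shrinkage estimate has risk $\gtrsim\mathcal N(q)^2$.

Let $\Pi$ be an affine $k$-plane meeting $B(0,1/10)$. Move $\Gamma_0$ rigidly to a submanifold $\Gamma$ whose disc lies in $\Pi$ and is centred in that ball. Let $0\le\psi\le1$ be a fixed non-zero smooth bump on the disc, and put
$$F=\delta^\gamma\zeta_\delta*(\psi\mu_\Gamma),\qquad\zeta_\delta=\delta^{-d}\zeta(\cdot/\delta).$$
The function $\delta^\gamma\widehat\zeta(\delta\xi)$ is non-negative and satisfies condition 2 uniformly in $\delta\le1$. Thus both $A(D)\mu_\Gamma$ and $A(D)\mu_\Gamma+F$ belong to the class. Also $\|F\|_2^2\asymp\delta^{2s}$. Since $\mathcal N$ is subadditive, it suffices to find $\Pi$ with $\mathcal N(F)^2\gtrsim\delta^{2s}$, when $\sigma=C\delta^{s+k/2}$ and $C$ is large.

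(b) We have $|F|\lesssim\delta^{s-n/2}$, and $F$ is supported within $\delta$ of $\Pi$. Its coefficient against a wavelet of scale $r$ is therefore
$$\lesssim\delta^{s-n/2}\,r^{k-d/2}\min\{r,\delta\}^n\le\delta^{s+k/2},$$
because $k\le d/2$. Hence $\mathcal N(F)=\|F\|_2$.

(c) Let $\mathcal Rf(\Pi)$ be the integral of $f$ over $\Pi$, and give the affine $k$-planes their invariant measure. The inequality of Oberlin–Stein, Drury and Christ states that $\|\mathcal Rf\|_{d+1}\lesssim\|f\|_{(d+1)/(k+1)}$; see [23] and [24, (1.2)]. When $k\le(d-1)/2$, interpolation with the $L^1$ bound gives
$$\|\mathcal Rf\|_r\lesssim\|f\|_2,\qquad r=\frac{2(d-k)}{d-2k}>2 .$$

Now $|\langle F,e_i\rangle|\le\delta^\gamma\,\mathcal R|\zeta_\delta*e_i|(\Pi)$. Moreover $\|\zeta_\delta*e_i\|_2\le1$ and $\sum_i\|\zeta_\delta*e_i\|_2^2\lesssim\delta^{-d}$. Averaging over $\Pi$, we find a plane for which
$$\sum_i|\langle F,e_i\rangle|^r\lesssim\delta^{\gamma r-d}=\delta^{2s}\,\delta^{(s+k/2)(r-2)} .$$
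The inequality $\min\{x^2,\sigma^2\}\ge x^2-|x|^r/\sigma^{r-2}$ now gives $\mathcal N(F)^2\gtrsim\delta^{2s}$ for large $C$. ∎

## References

[1] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[2] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. Springer, 1993.

[3] D. L. Donoho, "Wedgelets: nearly minimax estimation of edges," *Ann. Statist.*, vol. 27, 1999.

[4] E. J. Candès and D. L. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[5] C. Dossal, E. Le Pennec and S. Mallat, "Bandlet image estimation with model selection," arXiv:0809.3092.

[6] G. Kutyniok, J. Lemvig and W.-Q Lim, "Optimally sparse approximations of 3D functions by compactly supported shearlet frames," arXiv:1109.5993.

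[7] A. Maleki, M. Narayan and R. G. Baraniuk, "Anisotropic nonlocal means denoising," arXiv:1112.0311.

[8] S. C. Olhede, "Hyperanalytic denoising," arXiv:math/0606243.

[9] S. C. Olhede and A. T. Walden, "'Analytic' wavelet thresholding," *Biometrika*, vol. 91, 2004.

[10] N. Cuvelle-Magar and S. Mallat, "Beyond sparse denoising in frames: minimax estimation with a scattering transform," arXiv:2510.19612.

[11] A. Seeger, C. D. Sogge and E. M. Stein, "Regularity properties of Fourier integral operators," *Ann. of Math.*, vol. 134, 1991.

[12] H. F. Smith, "A Hardy space for Fourier integral operators," *J. Geom. Anal.*, vol. 8, 1998.

[13] E. J. Candès and L. Demanet, "The curvelet representation of wave propagators is optimally sparse," arXiv:math/0407210.

[14] M. F. Erden, M. A. Kutay and H. M. Ozaktas, "Repeated filtering in consecutive fractional Fourier domains and its application to signal restoration," *IEEE Trans. Signal Process.*, vol. 47, 1999.

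[15] F. Bergholm, "Edge focusing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 9, 1987.

[16] J. M. Shapiro, "Embedded image coding using zerotrees of wavelet coefficients," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[17] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[18] D. L. Donoho, "CART and best-ortho-basis: a connection," *Ann. Statist.*, vol. 25, 1997.

[19] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[20] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[21] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] M. Christ, "Estimates for the $k$-plane transform," *Indiana Univ. Math. J.*, vol. 33, 1984.

[24] A. Drouot, "Best constant and value of extremizers for a $k$-plane transform inequality," arXiv:1111.5061.
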